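# HOW EARLY CAN A TRIAL BE STOPPED? THE MINIMAX COST OF EARLY TERMINATION IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many uses of Bayesian optimization (BO), a trial consists of between $q_{\min}$ and $q_{\max}$ noisy measurements of one input, and poor trials are cut short. The guarantee for the OPPA optimizer bounds the regret of $N$ such trials by $\tilde O(\sqrt{N/q_{\min}})$, as if every trial had minimal length. To determine what early termination really costs, we impose a *deadline* $L$: a trial at an $\epsilon$-suboptimal input must end within $L(\epsilon)$ steps. For Matérn kernels of every smoothness $\nu$ and dimension $d$, we find the high-probability minimax regret up to constant factors, for every deadline that varies boundedly over the largest gaps. There is a strictest deadline that costs only a constant factor in regret, and it grows as $\epsilon^{-\min\{2,\,1+d/\nu\}}$. For arbitrary kernels, we prove upper and lower bounds under every deadline. In particular, $q_{\min}$ can be replaced by $q_{\max}$ in the leading regret term while every trial stops within a time governed by its own gap.

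## 1 INTRODUCTION

Tuning a system by BO often involves repeated measurements. For example, the throughput of a parallel training configuration is estimated by timing several training steps. Long trials give accurate estimates, but they are wasteful when the configuration is poor.

The OPPA optimizer (Anonymous, n.d.) combines GP-UCB with a rule that ends unpromising trials. Its main theorem (Thm. 4.1 there) makes two high-probability claims. The regret of $N$ trials is $\tilde O(\sqrt{N/q_{\min}})$, and every trial that is worse than an earlier one ends before step $q_{\max}$. The first claim *gives no credit for measurements beyond the first $q_{\min}$*. The second *does not relate the length of a trial to the quality of its input*. It is therefore unclear how early trials can end, and what must be paid for it.

In this paper we determine this trade-off. In Sec. 3, we express early termination as a gap-dependent deadline. In Sec. 4, we give an elimination algorithm and show that, for Matérn kernels, the optimal regret at confidence $1-\delta$ under a deadline $L$ has order

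$$\sup_{0<\epsilon\le 2B}\ \epsilon\,\min\Big\{N,\ \Big(\frac{2B}{\epsilon}\Big)^{d/\nu}\Big(1+\frac{s^2\log(1/\delta)}{\epsilon^2L(\epsilon)}\Big)\Big\}.$$

Here $B$ bounds the norm of the objective and $s^2$ is the noise variance. The same section treats arbitrary kernels. In Sec. 5, we identify the strictest deadline that is free of cost, and compare with OPPA. The main proofs are in Apps. A–D.

## 2 BACKGROUND AND RELATED WORKS

In this section we review guarantees for replicated measurements and for kernel bandits, and list the ideas that we borrow.

### 2.1 REPLICATION AND EARLY TERMINATION

**OPPA.** The formal regret bound of Anonymous (n.d., Thm. F.5) is $s\beta_N\sqrt{8N\gamma_N/q_{\min}}$. Remark F.6 there bounds its constants through the maximum information gain $\gamma_N$ at noise variance $s^2/q_{\max}$, giving $\beta_N\le B+\sqrt{2\gamma_N+2\log(1/\delta)}$. We use this version of $\gamma_N$ throughout.

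That bound needs an additive term. On a finite domain it tends to zero with $s$, although the first trial is chosen without data. (Its Eq. (43) uses $u\le\log(1+u)$.) Our proofs do not rely on it.

**Other replication schemes.** Makarova et al. (2021) use a fixed number of replications. Calandriello et al. (2022) repeat inputs in order to reduce the number of switches. Che et al. (2026) stop replicating by a confidence rule. Their regret bound holds for all bounded replication schedules, and they note that it is not tight for their rule. To our knowledge, no earlier work gives a regret lower bound under a gap-dependent termination requirement.

### 2.2 KERNEL BANDITS

**Known rates.** With one measurement per trial, the standard bound for GP-UCB is $\tilde O(\gamma_N\sqrt N)$ (Srinivas et al., 2010). Elimination methods attain $\tilde O(\sqrt{N\gamma_N})$ (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022), and Iwazaki & Takeno (2025) sharpen their dependence on small noise.

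Matérn lower bounds are due to Scarlett et al. (2017) and Cai & Scarlett (2021). Ma & Scarlett (2026) prove a lower bound for general kernels. Their Matérn bounds on expected regret match for $\nu<2$ and differ by $\sqrt{\log N}$ for $\nu\ge2$. Liu (2027) proves bounded noiseless regret at $\nu=d$. In these works, the precision of a query is not tied to its unknown gap.

**Borrowed ideas.** We use phased elimination and the bump functions of the Matérn lower bounds. We also use barycentric spanners (Awerbuch & Kleinberg, 2004), local polynomial bandit models (Liu et al., 2021), thresholding of multiscale polynomial coefficients (see DeVore et al., 2025), and sequential thresholding (Malloy & Nowak, 2014). Lemma A.2 is a variant of Lemma 7 of Liu (2027) and uses the same subcube argument. The hard functions in App. C follow the optimal-design construction of Ma & Scarlett (2026).

## 3 PROBLEM SETUP

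In this section we define the model and the termination requirement.

**Assumption 3.1.** The domain $\mathcal X$ is a compact metric space, for example a finite set. The kernel $k$ is continuous, with $0<k(x,x)\le1$. The objective lies in its reproducing kernel Hilbert space (RKHS), with $\|f\|_k\le B$. In trial $i$, the algorithm selects $x_i$, and each *step* returns $f(x_i)$ plus independent $\mathcal N(0,s^2)$ noise. The algorithm ends the trial after $\hat q_i\in\{q_{\min},\dots,q_{\max}\}$ steps, where $q_{\min}\ge1$. It knows $k$, $B>0$ and $s\ge0$. It may randomize, and it may decide after each step whether to continue.

Fix $\delta\in(0,1/50]$ and let $\Lambda=\log(1/\delta)$. Let $x^*$ maximize $f$. Define

$$\Delta_i=f(x^*)-f(x_i),\qquad D_i=\max_{j\le i}f(x_j)-f(x_i),\qquad R_N=\sum_{i=1}^N\Delta_i .$$

Thus $0\le D_i\le\Delta_i\le2B$. We also write $W_T$ for the sum of the gaps over the first $T$ *steps*, and set $\operatorname{clip}(t)=\min\{q_{\max},\max\{q_{\min},\lceil t\rceil\}\}$.

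**Definition 3.2.** A *deadline* is a nonincreasing function $L:(0,\infty)\to\{q_{\min},\dots,q_{\max}\}$. A run *meets* $L$ if $\hat q_i\le L(\Delta_i)$ whenever $\Delta_i>0$. It *weakly meets* $L$ if $\hat q_i\le L(D_i)$ whenever $D_i>0$.

Let $\mathfrak R(N,L)$ be the infimum of all $\rho$ for which some algorithm has the following property. For every $f$ with $\|f\|_k\le B$, with probability at least $1-\delta$, its first $N$ trials meet $L$ and $R_N\le\rho$. Define $\mathfrak R_{\rm w}(N,L)$ in the same way with "weakly meet". Then $\mathfrak R_{\rm w}\le\mathfrak R$.

An integer in place of $L$ denotes a constant deadline. So $\mathfrak R(N,q_{\max})$ is the minimax regret with no termination requirement, and the second claim for OPPA says that it weakly meets the deadline $q_{\max}-1$.

Two features of the problem shape our method.

**[A]** A deadline applies to *every* trial. One region that is wrongly believed to be good can violate it, so we need estimates that are accurate uniformly over the candidates.

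**[B]** Under some deadlines, all accuracy scales are equally expensive. A sharp bound can then afford neither a plain sum of costs nor a plain union bound over scales.

## 4 METHOD

In this section we describe the algorithm and state its guarantees.

### 4.1 SHRINKING THE CANDIDATE SET

Fix accuracies $2B=\epsilon_0>\epsilon_1>\cdots$ and let $S_0=\mathcal X$. Phase $j=0,1,\dots$ has three steps.

① Choose finitely many nodes in $S_j$.

② Run trials of length $L(\epsilon_j)$ at the nodes, and form a bounded estimate $\hat f_j$ on $S_j$.

③ Set $S_{j+1}=\{x\in S_j:\hat f_j(x)\ge\sup_{S_j}\hat f_j-\epsilon_{j+1}/2\}$.

The estimates are designed so that

$$\sup_{S_j}|\hat f_j-f|\le\epsilon_{j+1}/8\quad\text{for all }j. \tag{1}$$

**Lemma 4.1.** *If (1) holds, then every point of $S_j$ has gap at most $\epsilon_j$, and the run meets $L$.*

*Proof.* The gap bound holds for $j=0$. Suppose $x^*\in S_j$. Then $\hat f_j(x^*)\ge\sup_{S_j}\hat f_j-\epsilon_{j+1}/4$, so $x^*\in S_{j+1}$. Every point of $S_{j+1}$ has gap at most $\epsilon_{j+1}(1/2+1/4)$. A trial in phase $j$ with $\Delta_i>0$ therefore has length $L(\epsilon_j)\le L(\Delta_i)$. □

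Each $\hat f_j$ below is determined by finitely many estimated numbers. Our constants leave room to round these to a fine grid. Only countably many sets $S_j$ can then occur, so the choice of nodes raises no measurability issue.

### 4.2 CONSTRUCTING THE SURROGATE FOR MATÉRN KERNELS

Let $\mathcal X\subseteq[0,1]^d$, and let $k$ be a Matérn kernel with smoothness $\nu>0$ and fixed length scales. Its RKHS consists of restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The norm $\|f\|_k$ is equivalent to the least Sobolev norm of an extension, with constants independent of $\mathcal X$ (Bull, 2011, Lemmas 1–3). We identify $f$ with such an extension. In all Matérn results, $c$, $C$ and the constants in $\asymp$ depend only on the kernel and $d$, unless stated otherwise.

**Local polynomials.** Let $\mathcal D_\ell$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-\ell}$. Write $Q^+$ for the parent of $Q$, with $Q^+=Q$ at level 0. Let $\mathcal P$ be the space of polynomials of degree less than $r=\lfloor\nu+d/2\rfloor+1$. Put

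$$p=\dim\mathcal P,\qquad e(Q)=\inf_{P\in\mathcal P}\sup_Q|f-P| .$$

Set $\epsilon_j=2B\,2^{-\nu j}$. Lemma A.1 gives $e(Q)\le C_1B2^{-\nu\ell}$ for $Q\in\mathcal D_\ell$. Hence there is a constant integer $j_0\ge0$ such that

$$(1+2p)\,e(Q)\le\epsilon_{j+1}/16\quad\text{for all }Q\in\mathcal D_{j+j_0}. \tag{2}$$

**Nodes.** In phase $j$, consider each cube $Q$ of level at most $j+j_0$ that intersects $S_j$. Take a basis of the restrictions of $\mathcal P$ to $S_j\cap Q$. Choose equally many nodes $z_{Q,t}\in S_j\cap Q$ so that the absolute determinant of the evaluation matrix is at least half of its supremum. There are at most $p$ nodes. By Cramer's rule, their Lagrange polynomials $P_{Q,t}\in\mathcal P$ satisfy $|P_{Q,t}|\le2$ on $S_j\cap Q$.

The operator $I_Qf=\sum_tf(z_{Q,t})P_{Q,t}$ reproduces $\mathcal P$ on $S_j\cap Q$. Consequently

$$|f-I_Qf|\le(1+2p)\,e(Q)\quad\text{on }S_j\cap Q. \tag{3}$$

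**Coefficients.** Let $\theta_{Q,t}=f(z_{Q,t})$ at level 0, and $\theta_{Q,t}=f(z_{Q,t})-I_{Q^+}f(z_{Q,t})$ at other levels. If $x\in S_j$ lies in the cubes $Q_0\supset\dots\supset Q_{j+j_0}$, telescoping gives

$$I_{Q_{j+j_0}}f(x)=\sum_{\ell=0}^{j+j_0}\sum_t\theta_{Q_\ell,t}\,P_{Q_\ell,t}(x). \tag{4}$$

Each coefficient is a known linear combination of at most $p+1$ values of $f$ on $S_j\cap Q^+$. The squared weights sum to at most $1+4p$.

**Trialing the nodes.** For a coefficient $\theta$ of level $\ell$, put

$$w=j+j_0-\ell+1\ge1,\qquad \eta=\frac{\epsilon_{j+1}}{64\,p\,w^2}.$$

A *batch* estimates $\theta$ from sample means. For each value of $f$ in the linear combination, it runs

$$\Big\lfloor1+\frac{32(1+4p)\,s^2(\Lambda+Aw)}{\eta^2L(\epsilon_j)}\Big\rfloor \tag{5}$$

fresh trials, where $A$ is a constant fixed in Lemma A.3. Let $\bar\theta_b$ be the average of the first $b$ batch estimates.

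At the first $b\le\ell$ with $|\bar\theta_b|\le\eta/2$, stop and set $\hat\theta=0$. If there is no such $b$, set $\hat\theta=\bar\theta_{\ell+1}$. The surrogate $\hat f_j$ is the right side of (4) with $\hat\theta$ in place of $\theta$.

### 4.3 THE COST OF A DEADLINE

Define

$$n_L(\epsilon)=\Big(\frac{2B}{\epsilon}\Big)^{d/\nu}\Big(1+\frac{s^2\Lambda}{\epsilon^2L(\epsilon)}\Big),\qquad \Psi(N,L)=\sup_{0<\epsilon\le2B}\epsilon\min\{N,n_L(\epsilon)\}.$$

**Theorem 4.2 (Main theorem).** *For every Matérn kernel there are constants $c,C>0$ and $c_0\in(0,1)$ such that the following holds for all $B,s,\delta,q_{\min},q_{\max}$ and every deadline $L$.*

*(a) Let $\mathcal X\subseteq[0,1]^d$ be compact and $\|f\|_k\le B$. With probability at least $1-\delta$, the algorithm above meets $L$ in all trials and satisfies, simultaneously for all $N$ and $T$,*

$$R_N\le C\,\Psi(N,L),\qquad W_T\le C\sup_{0<\epsilon\le2B}\epsilon\min\{T,\,L(\epsilon)n_L(\epsilon)\}.$$

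*(b) Let $\mathcal X=[0,1]^d$. For all $N$ and all $\epsilon\le c_0B$, we have $\mathfrak R_{\rm w}(N,L)\ge c\,\epsilon\min\{N,n_L(\epsilon)\}$. Moreover,*

$$c\,\frac{L(2B)}{L(c_0B)}\,\Psi(N,L)\ \le\ \mathfrak R_{\rm w}(N,L)\ \le\ \mathfrak R(N,L)\ \le\ C\,\Psi(N,L). \tag{6}$$

We prove Thm. 4.2 in Apps. A and B. The ratio in (6) involves only gaps comparable to $B$. Whenever it is bounded below, as it is for constant and power-law deadlines, the bounds match up to constants. Below $c_0B$ the deadline is arbitrary.

Two further conclusions hold in that case. Measuring a trial against the optimum is no more costly, up to constants, than measuring it against the best earlier trial. Also, stopping a trial on the basis of its own measurements gains at most a constant factor, since our algorithm fixes the length of each trial before it starts.

### 4.4 ARBITRARY KERNELS

Let $\phi_x=k(x,\cdot)$. For a finite list $Z$ of inputs, with repetitions allowed, define

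$$\Sigma_Z=\sum_{z\in Z}\phi_z\otimes\phi_z,\qquad v_\lambda(x\mid Z)=\langle\phi_x,(\lambda^2I+\Sigma_Z)^{-1}\phi_x\rangle .$$

Thus $\lambda^2v_\lambda$ is the Gaussian process posterior variance at noise variance $\lambda^2$. Let $m(\lambda)$ be the greatest length of a list in which every entry satisfies $v_\lambda(z\mid Z\setminus z)\ge1$. Here $Z\setminus z$ removes that one entry. This effective dimension is a relative of the eluder dimension (Russo & Van Roy, 2013), and it is finite by Lemma C.1.

**Theorem 4.3.** *Under Assumption 3.1, let $L$ be any deadline.*

*(a) Put $\epsilon_j=2B\,2^{-j}$, $m_j=m(\epsilon_j/(32B))$ and $\Lambda_j=\min\{m_j,\log|\mathcal X|\}+\log(4(j+1)^2/\delta)$. There is an algorithm that, with probability at least $1-\delta$, meets $L$ in all trials and satisfies, for all $N$,*

$$R_N\le\sum_{j\ge0}\epsilon_j\min\Big\{N,\ m_j\Big(1+\frac{2^{12}s^2\Lambda_j}{\epsilon_j^2L(\epsilon_j)}\Big)\Big\}. \tag{7}$$

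*(b) For every $\epsilon$ with $m(5\epsilon/B)\ge50$,*

$$\mathfrak R(N,L)\ge\frac\epsilon2\min\Big\{N,\ \frac{m(5\epsilon/B)\,s^2\Lambda}{50\,\epsilon^2L(\epsilon)}\Big\}. \tag{8}$$

The proof is in App. C. To compare the bounds, take a term of (7) with $m_j\ge50$ and $L(\epsilon_j)\le s^2\Lambda/\epsilon_j^2$. It is at most $O(\Lambda_j/\Lambda)$ times the bound (8) for the ball of radius $160B$. On a finite domain this factor is logarithmic. The terms with $j>\log_2N$ sum to $O(B)$.

## 5 CONSEQUENCES

In this section we evaluate the bounds for particular deadlines. The proofs are in App. D. In the first two corollaries, $k$ is a Matérn kernel on $[0,1]^d$, and

$$\kappa=d/\nu,\qquad\bar\kappa=\max\{1,\kappa\},\qquad a=s^2\Lambda/(4B^2).$$

**Corollary 5.1 (Power-law deadlines).** *Let $L_\alpha(\epsilon)=\operatorname{clip}\big(q_{\min}(2B/\epsilon)^\alpha\big)$ with $\alpha\ge0$. Up to constants that may also depend on $\alpha$, both $\mathfrak R(N,L_\alpha)$ and $\mathfrak R_{\rm w}(N,L_\alpha)$ equal*

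$$BN\min\Big\{1,\ N^{-1/\bar\kappa}+\Big(\frac a{q_{\max}N}\Big)^{\frac1{2+\kappa}}+\Big(\frac a{q_{\min}N}\Big)^{\frac1{\max\{1,\,2+\kappa-\alpha\}}}\Big\}.$$

The three terms are the costs of noiseless search, of noise, and of early termination. When $q_{\min}=q_{\max}=1$, the upper bound has no logarithmic factor in $N$, for any $\nu$.

**Why $q_{\min}$ appears for OPPA.** Eqs. (57)–(60) of Anonymous (n.d.) apply already at step $q_{\min}$. With the thresholds of that proof, the rule therefore weakly meets $L_0\equiv q_{\min}$ with high probability. By Cor. 5.1, any such rule loses a factor of order $(q_{\max}/q_{\min})^{\nu/(2\nu+d)}$ for $s>0$ and large $N$, whichever acquisition function is used. For every $\alpha>0$, this loss disappears as $N$ grows.

**Corollary 5.2 (The strictest free deadline).** *Let*

$$L^*(\epsilon)=\operatorname{clip}\Big(a\,(2B/\epsilon)^{\min\{2,\,1+d/\nu\}}\Big).$$

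*(a) With probability at least $1-\delta$, one run meets $L^*$ and satisfies, for all $N$ and $T$,*

$$R_N\le C\,\mathfrak R(N,q_{\max}),\qquad W_T\le C\,q_{\min}\Psi(T/q_{\min},q_{\min}).$$

*(b) Suppose that $\mathfrak R_{\rm w}(N,L)\le K\,\mathfrak R(N,q_{\max})$ for all $N$. Then $L(\epsilon)\ge c_KL^*(\epsilon)$ for all $\epsilon\le c_0B$, where $c_K>0$ depends only on $K$, the kernel and $d$.*

So one algorithm has the per-trial regret of the best method that never stops early, and the per-step regret of the best method that always stops at $q_{\min}$. For $\nu>d$ the exponent in $L^*$ is below 2. Trials can then be ended long before their own measurements could reveal their gap.

**Corollary 5.3 (Replacing $q_{\min}$ by $q_{\max}$ for every kernel).** *Under Assumption 3.1, let $s>0$ and fix $N$. Put*

$$\gamma_N=\max_{|Z|=N}\tfrac12\log\det(I+q_{\max}s^{-2}K_Z),\qquad G=\lfloor3\gamma_N\rfloor+1,$$

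$$\beta^2=B^2+\min\{G,\log|\mathcal X|\}+\log\big(4\log_2^2(2N)/\delta\big),$$

*where $K_Z$ is the kernel matrix. There is an algorithm such that, with probability at least $1-\delta$,*

$$R_N\le C\Big(s\beta\sqrt{\frac{NG}{q_{\max}}}+BG\Big),\qquad \hat q_i\le\max\Big\{q_{\min},\Big\lceil\frac{s^2\beta^2}{\Delta_i^2}\Big\rceil\Big\}\ \text{ whenever }\Delta_i>0 .$$

*The constant $C$ is universal.*

Compared with the bound for OPPA, the leading term gains a factor $\sqrt{q_{\max}/q_{\min}}$. On a finite domain, $\sqrt{\gamma_N}$ in the confidence width is also replaced by $\sqrt{\log|\mathcal X|}$ when the latter is smaller. If $q_{\min}<q_{\max}$, running the algorithm with $q_{\max}-1$ changes only the constant and also gives $\hat q_i<q_{\max}$.

## 6 CONCLUSION

We have determined the minimax cost of early termination for Matérn kernels up to constant factors, and bounded it from both sides for arbitrary kernels. The dependence on $q_{\min}$ is unavoidable if every trial worse than an earlier one must stop at $q_{\min}$. It disappears at every horizon once trials may run for $L^*(\Delta_i)$ steps, and no substantially stricter deadline has this property.

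## REFERENCES

Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript under double-blind review, n.d.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *Proc. STOC*, 2004.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12:2879–2904, 2011.

X. Cai and J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. In *Proc. ICML*, 2021.

D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. 2022. arXiv:2201.12909.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.

M. Che, T.-Y. Tseng, T. Eimer, M. Lindauer, and A. von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. 2026. arXiv:2607.26680.

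R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel. Optimal recovery meets minimax estimation. 2025. arXiv:2502.17671.

R. DeVore and V. Popov. Interpolation of Besov spaces. *Trans. AMS*, 305, 1988.

S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. 2025. arXiv:2502.06363.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *Proc. AISTATS*, 2022.

Yi Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. 2027. arXiv:2612.50813.

Yusha Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. In *Proc. AISTATS*, 2021.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. 2026. arXiv:2610.11082.

A. Makarova, I. Usmanova, I. Bogunovic, and A. Krause. Risk-averse heteroscedastic Bayesian optimization. In *Proc. NeurIPS*, 2021.

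M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 60, 2014.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Proc. NeurIPS*, 2013.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proc. ICML*, 2010.

M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In *Proc. UAI*, 2013.

## A THE MATÉRN UPPER BOUND

### A.1 INTUITION

Setting a coefficient to zero is harmful only if the coefficient is large. For each $w$, the Sobolev norm allows only boundedly many large coefficients *over the entire infinite run*. The union bound for early zeroing thus involves few events. A small coefficient that looks large is measured again, and it is reported only after enough batches to afford a full union bound. This handles [A] and the union bound in [B].

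For the sum of costs in [B], a fixed function cannot have gap of order $\epsilon_j$ on a large part of the domain for many different $j$. The phase costs therefore add up to a constant times the largest worst-case cost.

### A.2 TWO DETERMINISTIC LEMMAS

The first lemma is a standard kind of local approximation estimate (cf. DeVore & Popov, 1988).

**Lemma A.1.** $\displaystyle\sum_{\ell\ge0}4^{\nu\ell}\sum_{Q\in\mathcal D_\ell}e(Q)^2\le C_1^2B^2$.

*Proof.* Write $f=\sum_{n\ge0}f_n$, where $f_0$ has frequencies $|\xi|\le1$ and $f_n$ has frequencies $2^{n-1}<|\xi|\le2^n$. The series converges uniformly because the Fourier transform of $f$ is integrable. Let $b_n=2^{n(\nu+d/2)}\|f_n\|_2$. Then $\sum b_n^2\le CB^2$ and $\|\partial^\alpha f_n\|_2\le2^{n|\alpha|}\|f_n\|_2$.

Since $r>d/2$, the Sobolev and Bramble–Hilbert inequalities on a cube of side $h$ give

$$\sup_Q|g|^2\le C\sum_{|\alpha|\le r}h^{2|\alpha|-d}\!\int_Q|\partial^\alpha g|^2,\qquad \inf_{P\in\mathcal P}\sup_Q|g-P|^2\le Ch^{2r-d}\sum_{|\alpha|=r}\int_Q|\partial^\alpha g|^2 .$$

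Consider the seminorm $E_\ell(g)=\big(\sum_{Q\in\mathcal D_\ell}\inf_P\sup_Q|g-P|^2\big)^{1/2}$. For $n\ge\ell$, take $P=0$ and sum the first inequality over $\mathcal D_n$. For $n<\ell$, sum the second over $\mathcal D_\ell$. This gives

$$2^{\nu\ell}E_\ell(f_n)\le Cb_n\cdot\begin{cases}2^{-\nu(n-\ell)},&n\ge\ell,\\ 2^{-(r-\nu-d/2)(\ell-n)},&n<\ell.\end{cases}$$

Both decay rates are positive. The triangle inequality and Young's convolution inequality yield $\sum_\ell4^{\nu\ell}E_\ell(f)^2\le C\sum_nb_n^2$. □

Let $\Delta(x)=f(x^*)-f(x)$ on $[0,1]^d$. It may be negative outside $\mathcal X$. With $\sup\emptyset=0$, define

$$g(Q,\epsilon)=\sup\{|\Delta(x)|/\epsilon:\ x\in Q,\ |\Delta(x)|\le\epsilon\}\in[0,1].$$

**Lemma A.2.** *For $\zeta>0$ and $\zeta_\ell=\zeta2^{-\nu\ell}$,*

$$\sum_{\ell\ge0}\sum_{Q\in\mathcal D_\ell}2^{-d\ell}g(Q,\zeta_\ell)\le C\big(1+\log_+(B/\zeta)\big).$$

*Proof.* Let $H(Q)=\sup_Q|\Delta|$, so that $g(Q,\zeta_\ell)\le\min\{1,H(Q)/\zeta_\ell\}$.

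First take the cubes with $H(Q)\le8e(Q)$. By Cauchy–Schwarz and Lemma A.1, those of level $\ell$ contribute at most $\min\{1,8C_1(B/\zeta)2^{-d\ell/2}\}$. The sum over $\ell$ satisfies the claimed bound.

Now suppose $H(Q)>8e(Q)$. Choose $P\in\mathcal P$ with $\sup_Q|\Delta-P|\le H(Q)/8$. By equivalence of norms on $\mathcal P$ and scaling, $\sup_Q|\nabla P|\le C2^\ell\sup_Q|P|$. So there is a constant integer $\ell_0\ge1$ such that $Q$ has a subcube $Q'\in\mathcal D_{\ell+\ell_0}$ on which $|P|\ge\frac34\sup_Q|P|$. On $Q'$,

$$|\Delta|\ge\big(\tfrac34\cdot\tfrac78-\tfrac18\big)H(Q)\ge H(Q)/2 .$$

Call a cube of level $\ell$ *live* if it contains a point with $|\Delta|\le\zeta_\ell$. Only live cubes contribute, and the parent of a live cube is live. Let $\tau(y)$ be the supremum of the levels at which the cube containing $y$ is live.

Let $Q$ be live and $y\in Q'$, so that $\tau(y)\ge\ell$. A live cube of level $\ell'\ge\ell+\ell_0$ containing $y$ lies in $Q'$, which forces $H(Q)/2\le\zeta_{\ell'}$. Since $H(Q)>0$, this shows that $\tau(y)$ is finite. It also shows that either $\tau(y)<\ell+\ell_0$ or $H(Q)\le2\zeta_{\tau(y)}$. In both cases,

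$$g(Q,\zeta_\ell)\le2^{1+\nu\ell_0}\,2^{-\nu(\tau(y)-\ell)}.$$

Integrating over $Q'$, whose volume is $2^{-d(\ell+\ell_0)}$, gives

$$2^{-d\ell}g(Q,\zeta_\ell)\le C\int_Q\mathbb 1[\ell\le\tau(y)<\infty]\,2^{-\nu(\tau(y)-\ell)}\,dy .$$

Summed over $Q$ and $\ell$, the right side is at most $C/(1-2^{-\nu})$. □

### A.3 ACCURACY OF ALL PHASES

Index the possible coefficients of the whole run by *slots* $(Q,w,t)$, where $Q\in\mathcal D_\ell$, $w\ge1$ and $1\le t\le p$. The slot belongs to phase $j=\ell+w-1-j_0$, which must be nonnegative. A slot may be unused. Note that

$$\epsilon_j\asymp B2^{-\nu(\ell+w)},\qquad 2^{dj}\asymp2^{d(\ell+w)}.$$

Given the history before its phase, a used slot has a fixed coefficient $\theta$. We may imagine that all of its $\ell+1$ batches are drawn in advance. By (5), each batch estimate is Gaussian with mean $\theta$ and variance at most $\eta^2/(32(\Lambda+Aw))$. So, conditionally on that history,

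$$\mathbb P(|\bar\theta_b-\theta|>\eta/4)\le2e^{-b(\Lambda+Aw)}. \tag{9}$$

Call a slot *rough* if $\ell\ge1$ and $(1+2p)e(Q^+)>\eta/4$. This property depends on $f$ but not on the data. By (3), a used slot with $\ell\ge1$ that is not rough has $|\theta|\le\eta/4$.

The parent cube of a rough slot contributes at least $cB^24^{-\nu w}w^{-4}$ to the sum in Lemma A.1. For fixed $w$, each parent corresponds to at most $p2^d$ slots. Counting over all levels together, we obtain

$$\#\{\text{rough slots with a given }w\}\le C_2\,w^44^{\nu w}, \tag{10}$$

where $C_2$ does not depend on $A$.

**Lemma A.3.** *If the constant $A$ is large enough, (1) holds with probability at least $1-2\delta/3$.*

*Proof.* There are two ways to have $|\hat\theta-\theta|>\eta$.

The first is that $\bar\theta_{\ell+1}$ is reported and is inaccurate. Since $(\ell+1)w\ge\ell+w$, (9) bounds the probability of this, over all slots, by

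$$2p\,\delta\sum_{\ell\ge0,\,w\ge1}2^{d\ell}e^{-A(\ell+w)}.$$

The second is that a coefficient with $|\theta|>\eta$ is set to zero. Its slot is then rough, and $|\bar\theta_b-\theta|>\eta/2$ for some $b$. By (9) and (10), the probability of this, over all slots, is at most

$$4\delta\sum_{w\ge1}C_2w^44^{\nu w}e^{-Aw}.$$

Choose $A$ so that both bounds are at most $\delta/3$. Outside these events, (2)–(4) give, on $S_j$,

$$|\hat f_j-f|\le\frac{\epsilon_{j+1}}{16}+2p\sum_{w\ge1}\frac{\epsilon_{j+1}}{64pw^2}<\frac{\epsilon_{j+1}}8 .\qquad\square$$

### A.4 PROOF OF THM. 4.2(a)

Let $\mathrm{Reg}_j$ be the sum of the gaps of the trials in phase $j$.

**Lemma A.4.** *With probability at least $1-\delta$, (1) holds and*

$$\sum_{j\ge0}\frac{\mathrm{Reg}_j}{\epsilon_j\,n_L(\epsilon_j)}\le C. \tag{11}$$

*Proof.* We have $n_L(\epsilon_j)=2^{dj}\big(1+s^2\Lambda/(\epsilon_j^2L(\epsilon_j))\big)$ and $\Lambda\ge1$. By (5), a batch therefore uses at most $Cw^52^{-dj}n_L(\epsilon_j)$ trials. These trials lie in $S_j\cap Q^+$. Under (1), each has gap at most $\epsilon_j\,g(Q^+,\epsilon_j)$, by Lemma 4.1.

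Give each slot the deterministic weight

$$\omega=w^5\,2^{-d(\ell+w)}\,g(Q^+,\epsilon_j),$$

and let $b$ be its number of batches, with $b=0$ if it is unused. Under (1), the left side of (11) is at most $C\sum\omega b$. Also,

$$\sum\omega b\ \le\ \sum_{\text{all slots}}\omega\ +\sum_{\text{rough}}(\ell+1)\,\omega\ +\sum_{\text{not rough}}(b-1)_+\,\omega .$$

Call the first sum $\Omega$. For fixed $w$, we have $\epsilon_j=\zeta2^{-\nu(\ell-1)}$ with $\zeta=2B2^{-\nu(w-j_0)}$. Apply Lemma A.2 to the parent cubes, and use $g\le1$ at level 0. This gives $\Omega\le C\sum_ww^52^{-dw}(1+w)\le C$.

For the second sum, (10) bounds the number of rough slots with given $(\ell,w)$ by

$$\min\{p2^{d\ell},\,C_2w^44^{\nu w}\}\le C\,2^{(1-\vartheta)d\ell}\,w^4\,2^{dw/2},\qquad\vartheta=\frac d{d+4\nu}.$$

Here we used $\min\{x,y\}\le x^{1-\vartheta}y^\vartheta$ and $2\nu\vartheta\le d/2$. The second sum is thus at most $C\sum_{\ell,w}(\ell+1)w^92^{-\vartheta d\ell}2^{-dw/2}\le C$.

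For the third sum, slots of level 0 have $b\le1$. Any other slot that is not rough continues past batch $b'$ only if $|\bar\theta_{b'}-\theta|>\eta/4$. By (9), $\mathbb E(b-1)_+\le2\sum_{b'\ge1}\delta^{b'}\le4\delta$. By Markov's inequality, the third sum is at most $12\Omega$ with probability at least $1-\delta/3$. A union bound with Lemma A.3 finishes the proof. □

*Proof of Thm. 4.2(a).* Work on the event of Lemma A.4. The run meets $L$ by Lemma 4.1. Each phase has a positive, finite number of trials.

Given $N$, let $J$ be the first $j$ with $n_L(\epsilon_j)\ge N$. Trials in phases $j\ge J$ have gap at most $\epsilon_J$. By (11),

$$R_N\le\sum_{j<J}\mathrm{Reg}_j+N\epsilon_J\le C\max_{j<J}\epsilon_jn_L(\epsilon_j)+N\epsilon_J\le(C+1)\Psi(N,L),$$

where an empty maximum is zero.

The steps of phase $j$ have total gap $L(\epsilon_j)\mathrm{Reg}_j$. The bound on $W_T$ follows in the same way, with $J$ the first $j$ such that $L(\epsilon_j)n_L(\epsilon_j)\ge T$. □

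## B THE MATÉRN LOWER BOUND

We place a plateau under the first trial. Every later trial in a distant region is then worse than an earlier one, so even the weak deadline limits the search for a bump hidden there.

*Proof of Thm. 4.2(b).* Take an algorithm that achieves a value $\rho$ in the definition of $\mathfrak R_{\rm w}(N,L)$. The law of $x_1$ does not depend on $f$. After reflecting the construction if necessary, we may assume that the first coordinate of $x_1$ is at most $1/2$ with probability at least $1/2$.

**Hard functions.** Fix a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals 1 on $[0,\frac12]\times[0,1]^{d-1}$ and 0 on $U=[\frac34,1]^d$. Split $U$ into $M=n^d$ equal cells. Let $\psi_1,\dots,\psi_M$ be rescaled copies of one smooth nonnegative bump of height 1, each supported inside its own cell.

Scaling of the Sobolev norm gives $\|\chi\|_k\le C_3$ and $\|\psi_v\|_k\le C_3n^\nu$ for a constant $C_3\ge1$. Let $c_0=1/(3C_3)$. For $\epsilon\le c_0B$, take $n=\lfloor(c_0B/\epsilon)^{1/\nu}\rfloor$. Then $M\ge c(2B/\epsilon)^{d/\nu}$, and the functions

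$$f_0=\epsilon\chi,\qquad f_v=f_0+2\epsilon\psi_v$$

have norm at most $B$. Write $\mathbb P_0$ and $\mathbb P_v$ for the laws of the first $N$ trials. If $\rho\ge N\epsilon/2$ we are done, so assume $\rho<N\epsilon/2$.

**A rarely visited cell.** With $\mathbb P_0$-probability at least $1/2-\delta$, the guarantee holds and $f_0(x_1)=\epsilon$. On this event, every trial in $U$ has $\Delta_i=D_i=\epsilon$. So there are at most $\rho/\epsilon$ such trials, each with at most $L(\epsilon)$ steps. At least half of the cells then receive at most $h=\lfloor2\rho/(\epsilon M)\rfloor$ trials.

By averaging, there is a cell $v$ for which the event

$$E=\{\text{at most }\rho/\epsilon\text{ trials lie in }U,\text{ and at most }hL(\epsilon)\text{ steps lie in cell }v\}$$

has $\mathbb P_0(E)\ge(1/2-\delta)/2\ge0.24$.

Under $f_v$, each trial outside $U$ has gap at least $\epsilon$. On $E$ the regret is then at least $N\epsilon-\rho>\rho$. Hence $\mathbb P_v(E)\le\delta$.

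**Change of measure.** Let $\tilde{\mathbb P}$ be the law in which the first $hL(\epsilon)$ steps in cell $v$ have mean $f_v$ and all other steps have mean $f_0$. Then $\tilde{\mathbb P}(E)=\mathbb P_v(E)$. If $h=0$, then $\tilde{\mathbb P}=\mathbb P_0$, a contradiction. So $h\ge1$, which suffices when $s=0$.

For $s>0$, the ratio $d\mathbb P_0/d\tilde{\mathbb P}$ is a product of at most $hL(\epsilon)$ Gaussian likelihood ratios, each with mean shift at most $2\epsilon$. Each has conditional second moment at most $e^{4\epsilon^2/s^2}$ under $\tilde{\mathbb P}$. By Cauchy–Schwarz,

$$0.24^2\le\mathbb P_0(E)^2\le\delta\exp\big(4hL(\epsilon)\epsilon^2/s^2\big).$$

Since $\delta\le1/50$, this gives $4hL(\epsilon)\epsilon^2/s^2\ge\Lambda-\log18\ge\Lambda/4$. Therefore

$$\rho\ge\frac{\epsilon Mh}2\ge\frac{\epsilon M}2\max\Big\{1,\frac{s^2\Lambda}{16\epsilon^2L(\epsilon)}\Big\}\ge c\,\epsilon\,n_L(\epsilon).$$

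This proves the first claim.

For $\epsilon\in[c_0B,2B]$, we have $n_L(\epsilon)\le n_L(c_0B)\,L(c_0B)/L(2B)$. Together with the first claim and part (a), this gives (6) after decreasing $c$. □

## C PROOF OF THM. 4.3

### C.1 A DESIGN LEMMA

We use two standard identities. Appending $x$ to $Z$ multiplies $\det(I+\lambda^{-2}K_Z)$ by $1+v_\lambda(x\mid Z)$. Also,

$$v_\lambda(x\mid Z)=\min_{u\in\mathbb R^{|Z|}}\Big\{\lambda^{-2}\Big\|\phi_x-\sum_{z\in Z}u_z\phi_z\Big\|_k^2+\|u\|_2^2\Big\}. \tag{12}$$

The minimizer $u(x)=(K_Z+\lambda^2I)^{-1}k(Z,x)$ is continuous in $x$.

**Lemma C.1.** *Let $\lambda,t>0$. The lists in which every entry satisfies $v_\lambda(z\mid Z\setminus z)\ge t$ have bounded length. Every nonempty compact $S\subseteq\mathcal X$ contains such a list, possibly empty, that also satisfies $v_\lambda(x\mid Z)\le t$ for all $x\in S$.*

*Proof.* Cover $\mathcal X$ by finitely many sets on which $\phi$ has diameter at most $\lambda\sqrt t/2$. Suppose one set contains an entry $z$ and $\lceil2/t\rceil$ other entries. Averaging those entries in (12) gives $v_\lambda(z\mid Z\setminus z)\le t/4+t/2<t$. This proves the bound on the length.

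Now let $F(Z)=\log\det(I+\lambda^{-2}K_Z)-|Z|\log(1+t)$ for lists in $S$. Deleting an entry with $v_\lambda(z\mid Z\setminus z)<t$ increases $F$. So the supremum of $F$ may be taken over lists of bounded length, and it is attained by compactness. At a maximizer, neither deleting nor appending a point increases $F$. These are the two required properties. □

### C.2 THE UPPER BOUND

*Proof of Thm. 4.3(a).* Use the scheme of Sec. 4.1. In phase $j$, take the list $Z$ of Lemma C.1 for $S=S_j$, $t=1$ and $\lambda=\epsilon_j/(32B)$. Then $|Z|\le m_j$. At each entry, run

$$\big\lfloor1+2^{12}s^2\Lambda_j/(\epsilon_j^2L(\epsilon_j))\big\rfloor$$

trials, and let $\bar y_z$ be the sample mean. Set $\hat f_j(x)=\sum_zu_z(x)\bar y_z$. This function is continuous, so $S_{j+1}$ is compact. The lists are nonempty once $\lambda^2<\min_xk(x,x)$, so the run has infinitely many trials.

By (12), the bias on $S_j$ is at most $B\lambda=\epsilon_j/32$, and $\|u(x)\|_2\le1$ there. Given the past, the errors of the sample means are independent centered Gaussians with a common standard deviation $\varsigma\le\epsilon_j/(64\sqrt{\Lambda_j})$.

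Let $\delta_j=\delta/(2(j+1)^2)$. The noise in $\hat f_j$ has two uniform bounds on $S_j$, each valid with probability $1-\delta_j$. A union bound gives $\varsigma\sqrt{2\log(2|\mathcal X|/\delta_j)}$. Gaussian concentration of the norm of the error vector gives $\varsigma\big(\sqrt{m_j}+\sqrt{2\log(1/\delta_j)}\big)$.

The smaller of the two is at most $\varsigma\sqrt{3\Lambda_j}<\epsilon_j/32$. Since $\sum_j\delta_j\le\delta$, (1) holds with probability at least $1-\delta$. Lemma 4.1 then gives the deadline and bounds every gap in phase $j$ by $\epsilon_j$. Counting the trials of each phase among the first $N$ gives (7). □

### C.3 THE LOWER BOUND

An algorithm that runs a trial beyond $L(\epsilon)$ steps has in effect declared its input to be $\epsilon$-optimal. It must earn that declaration using shorter trials alone.

*Proof of Thm. 4.3(b).* The claim is trivial for $s=0$, so let $s>0$. Put $\lambda=5\epsilon/B$ and $m=m(\lambda)\ge50$.

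**Hard functions.** Let $Y$ be the list of Lemma C.1 for $S=\mathcal X$ and $t=1/4$. The Sherman–Morrison formula gives $v_\lambda(z\mid Y)=v'/(1+v')$, where $v'=v_\lambda(z\mid Y\setminus z)$. Hence $v_\lambda(\cdot\mid Y)$ is at most $1/4$ everywhere and at least $1/5$ on $Y$.

Let $Z$ be a list that attains $m(\lambda)$. The same formula gives $v_\lambda(z\mid Z)\ge1/2$ on $Z$. The map $\Sigma\mapsto\operatorname{tr}[\Sigma(\lambda^2I+\Sigma)^{-1}]$ is monotone. Writing $ZY$ for the concatenated list, we get

$$\frac m2\le\sum_{z\in Z}v_\lambda(z\mid Z)\le\sum_{z\in ZY}v_\lambda(z\mid ZY)\le\sum_{z\in ZY}v_\lambda(z\mid Y)\le\frac{m+|Y|}4 .$$

So $|Y|\ge m$.

Let $V=\lambda^2I+\Sigma_Y$, and put $f_z=10\epsilon V^{-1}\phi_z$ for $z\in Y$. Since $V^{-2}\preceq\lambda^{-2}V^{-1}$ and $V^{-1}\Sigma_YV^{-1}\preceq V^{-1}$,

$$\|f_z\|_k\le\frac{5\epsilon}\lambda=B,\qquad f_z(z)\ge2\epsilon,\qquad\frac1{|Y|}\sum_{z\in Y}f_z(x)^2\le\frac{25\epsilon^2}m\le\frac{\epsilon^2}2\quad\text{for all }x. \tag{13}$$

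Take an algorithm that achieves $\rho$ in the definition of $\mathfrak R(N,L)$. By (13) and Markov's inequality, some $z$ has $f_z(x_1)\le\epsilon$ with probability at least $1/2$. Hence $\rho\ge\epsilon$.

**A truncated experiment.** Suppose that $\rho<n\epsilon$ for an integer $n\le N$. Run the algorithm for $n$ trials, but halt as soon as it decides to take step $L(\epsilon)+1$ of any trial. At most $nL(\epsilon)$ steps are observed. Let $\pi$ be the point mass at the current input if we halt, and the empirical distribution of $x_1,\dots,x_n$ otherwise.

When the guarantee holds, the mean gap under $\pi$ is below $\epsilon$. This follows from the deadline if we halt, and from $R_n\le\rho$ otherwise. So the event $E_z=\{\int f_z\,d\pi\le\epsilon\}$ has probability at most $\delta$ under $f_z$.

Let $\mathbb P_0$ be the law of this experiment under $f=0$, and $\mathbb P_z$ its law under $f_z$. By (13) and the inequalities of Jensen and Markov, the average of $\mathbb P_0(E_z)$ over $z\in Y$ is at least $1/2$. Data processing gives

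$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\ge\mathbb P_0(E_z)\Lambda-\log2 .$$

Average over $z$, and bound the left side by the chain rule and (13). This yields

$$nL(\epsilon)\,\frac{25\epsilon^2}{2ms^2}\ge\frac\Lambda2-\log2\ge\frac\Lambda4,\qquad\text{that is,}\qquad n\ge n^*:=\frac{ms^2\Lambda}{50\epsilon^2L(\epsilon)}.$$

Thus $\rho\ge n\epsilon$ for every positive integer $n\le N$ with $n<n^*$. Together with $\rho\ge\epsilon$, this gives $\rho\ge\frac\epsilon2\min\{N,n^*\}$. □

## D PROOFS OF THE COROLLARIES

Write $u=\epsilon/(2B)$, so that $n_L(\epsilon)=u^{-\kappa}+au^{-2-\kappa}/L(\epsilon)$. For $b\ge0$ and real $t$,

$$\sup_{0<u\le1}u\min\{N,bu^{-t}\}=N\min\big\{1,(b/N)^{1/\max\{1,t\}}\big\}. \tag{14}$$

Indeed, the supremum is attained at $u=1$ if $t\le1$, $b\ge N$ or $b=0$. Otherwise it is attained where $bu^{-t}=N$. A sum of two or three nonnegative terms is comparable to their maximum, so (14) can be applied term by term. In particular,

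$$\Psi(N,q)\asymp BN\min\big\{1,\ N^{-1/\bar\kappa}+(a/(qN))^{1/(2+\kappa)}\big\}. \tag{15}$$

*Proof of Cor. 5.1.* For $u\le1$, we have $1/L_\alpha(\epsilon)\asymp1/q_{\max}+u^\alpha/q_{\min}$. The ratio $L_\alpha(c_0B)/L_\alpha(2B)$ is at most $2(2/c_0)^\alpha$. Apply (14) to the three terms of $n_{L_\alpha}$, and use (6). □

*Proof of Cor. 5.2.* The exponent in $L^*$ is $\alpha^*=2+\kappa-\bar\kappa\le2$.

(a) The definition of $L^*$ gives $n_{L^*}(\epsilon)\le n_{q_{\max}}(\epsilon)+u^{-\bar\kappa}$. By (14), (15) and (6),

$$\Psi(N,L^*)\le C\,\Psi(N,q_{\max})\le C\,\mathfrak R(N,q_{\max}).$$

For $u\le1$ we also have $L^*(\epsilon)\le q_{\min}+au^{-2}$, and so $L^*(\epsilon)n_{L^*}(\epsilon)\le2q_{\min}n_{q_{\min}}(\epsilon)$. Both claims now follow from Thm. 4.2(a).

(b) If $a=0$, then $L^*\equiv q_{\min}$ and there is nothing to prove. Otherwise fix $\epsilon\le c_0B$ and take $N=\lceil n_L(\epsilon)\rceil\le2n_L(\epsilon)$. Thm. 4.2(b) gives $\mathfrak R_{\rm w}(N,L)\ge cBuN$. By the hypothesis, (6) and (15),

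$$u\le CK\max\big\{N^{-1/\bar\kappa},\,(a/(q_{\max}N))^{1/(2+\kappa)}\big\}.$$

It follows that

$$\frac{au^{-2-\kappa}}{L(\epsilon)}\le N\le C_K\Big(u^{-\bar\kappa}+\frac{au^{-2-\kappa}}{q_{\max}}\Big).$$

Hence $L(\epsilon)\ge(2C_K)^{-1}\min\{q_{\max},au^{-\alpha^*}\}$. Since also $L(\epsilon)\ge q_{\min}\ge1$, the claim follows. □

*Proof of Cor. 5.3.* Apply Thm. 4.3(a) with $L(\epsilon)=\operatorname{clip}(s^2\beta^2/\epsilon^2)$. This gives the bound on $\hat q_i$. If $G>N/2$, then $R_N\le2BN\le4BG$. So assume $G\le N/2$, and put

$$\sigma^2=s^2/q_{\max},\qquad\bar\epsilon=\max\{64\sigma\beta\sqrt{G/N},\ 2B/N\}.$$

Fix $j$ with $\epsilon_j>\bar\epsilon$, and let $\lambda=\epsilon_j/(32B)$. Since $\beta\ge B$, we have $\lambda>2\sigma\sqrt{G/N}$. Hence $G\lceil\sigma^2/\lambda^2\rceil\le N$.

Suppose that $m_j\ge G$, and let $Z$ be the first $G$ entries of a list that attains $m_j$. Conditioning on fewer points increases $v_\lambda$, so $\det(I+\lambda^{-2}K_Z)\ge2^G$. Repeating each entry $\lceil\sigma^2/\lambda^2\rceil$ times uses at most $N$ points. This shows that $\gamma_N\ge\frac G2\log2>G/3>\gamma_N$, a contradiction.

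So $m_j<G$. Since $j<\log_2N$, we also have $\Lambda_j\le\beta^2$. Using $1/L(\epsilon_j)\le1/q_{\max}+\epsilon_j^2/(s^2\beta^2)$, the $j$th term of (7) is at most $CG(\epsilon_j+\sigma^2\beta^2/\epsilon_j)$. The terms with $\epsilon_j\le\bar\epsilon$ sum to at most $2N\bar\epsilon$. Summing the geometric series gives

$$R_N\le C\big(BG+G\sigma^2\beta^2/\bar\epsilon+N\bar\epsilon\big)\le C\big(BG+\sigma\beta\sqrt{NG}\big).\qquad\square$$

## E LIMITATIONS

Our upper bounds are for elimination algorithms, and they do not improve the guarantee of OPPA's own acquisition rule. Like the theorem that we strengthen, they assume a known kernel, norm bound and noise level, and they do not model unknown memory constraints. We have not optimized the constants or the computational cost, and we report no experiments.

The constant-factor characterization is for Matérn kernels on the cube. For other kernels, the lower bound concerns deadlines measured against the optimum, and it matches the upper bound only to the extent described after Thm. 4.3.
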